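\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Sharp Noise Conditions and a Law of the Logarithm for a Stochastic Differential Equation with Correction Term Governed by a Maximally Monotone Operator}
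\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic differential equation with correction term that Bo\c{t} and Schindler attached to a monotone operator $M$. They proved almost sure convergence for square-integrable noise and for operators on $\R^n$ with a small enough Lipschitz constant. We allow any maximally monotone operator on a separable Hilbert space, and we characterize the noise bounds $\sigma_\infty$ which guarantee that the residual $V(t)\in M(X(t))$ tends to zero almost surely. For nonincreasing $\sigma_\infty$ the exact condition is $\sigma_\infty^2(t)\log t\to0$, in every dimension. Neither the trajectory nor the set of zeros has to be bounded. For square-integrable noise we obtain weak convergence of the trajectory with no Lipschitz assumption on $M$. We then prove the pointwise rate $\limsup_{t\to+\infty}\|V(t)\|^2/(\nu(t)\log t)\le1$ almost surely, whenever $\sigma_\infty^2\le\gamma\mu\nu$, where $\gamma,\mu$ are the parameters of the system and $\nu$ is regularly varying with index larger than $-1$. A planar rotation attains the constant $1$.
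\end{abstract}

\noindent\textbf{Key Words.} monotone inclusion, stochastic differential equation, almost sure convergence, non-square-integrable noise, pointwise convergence rates, law of the logarithm

\noindent\textbf{AMS subject classification.} 34F05, 47H05, 60F15, 60H10

\section{Introduction}\label{sec1}

Let $\cH$ be a real separable Hilbert space and $M:\cH\rightrightarrows\cH$ a maximally monotone operator. The problem behind this paper is the inclusion
\begin{equation}\label{eq:incl}
0\in M(x),
\end{equation}
whose solution set is denoted by $\zer M$. Convex minimization corresponds to $M=\partial f$. A smooth convex-concave minimax problem corresponds to $M=(\nabla_{x_1}\Phi,-\nabla_{x_2}\Phi)$, and constraints are handled by adding normal cones.

Attouch and Svaiter \cite{AS} approached \eqref{eq:incl} by a Newton-like dynamics in which the time derivative of the operator acts as a correction term. Bo\c{t} and Schindler \cite{BS} introduced its stochastic counterpart. For a set-valued operator their system takes the form
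\begin{equation}\tag{SDE-M}\label{eq:SDE}
\begin{cases}
V(t)\in M(X(t)),\\
d\big(X(t)+\mu(t)V(t)\big)=-(\gamma(t)-\dot\mu(t))V(t)\,dt+\sigma(t,X(t))\,dW(t)\quad\forall t>0,\\
(X(0),V(0))=(X_0,V_0)\in\gra M .
\end{cases}
\end{equation}
Here $W$ is a cylindrical Brownian motion on a separable Hilbert space $\cK$, carried by a filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge0},\Pb)$ satisfying the usual conditions, and the initial point is deterministic. We call $V$ the \emph{residual}. If $M$ is single-valued, then $V(t)=M(X(t))$.

The function $\mu$ is continuously differentiable and $\gamma$ is measurable. As in \cite[Section 2]{BS}, we require
\begin{equation}\label{eq:param}
0<\mu_\low\le\mu(t)\le\mu_\up,\qquad \dot\mu(t)\le0,\qquad 0<\gamma_\low\le\gamma(t)\le\gamma_\up\qquad\forall t\ge0 .
\end{equation}
The diffusion term $\sigma$ is a measurable map from $\R_+\times\cH$ to the Hilbert--Schmidt operators from $\cK$ to $\cH$, and
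\begin{equation}\label{eq:sigma}
\|\sigma(t,x)-\sigma(t,x')\|_\HS\le c_\sigma\|x-x'\|,\qquad\|\sigma(t,x)\|_\HS\le\sigma_\infty(t)\qquad\forall t\ge0\ \ \forall x,x'\in\cH ,
\end{equation}
where $c_\sigma\geq 0$ and the \emph{envelope} $\sigma_\infty:\R_+\to\R_+$ is measurable and locally bounded. Conditions \eqref{eq:param} and \eqref{eq:sigma} are in force throughout.

We ask two questions. Which envelopes guarantee that the residual vanishes almost surely? And how large can the residual be along a single path?

\subsection{Related works}\label{subsec11}

The main theorem of Bo\c{t} and Schindler \cite[Theorem 2.4]{BS} concerns a monotone and $L$-Lipschitz continuous operator on $\R^n$ with $\zer M\ne\emptyset$. It states that, almost surely, $\|M(X(t))\|\to0$ and $X(t)$ converges to a zero of $M$, provided that
\begin{equation}\label{eq:old}
\int_0^{+\infty}\sigma_\infty^2(t)\,dt<+\infty,\qquad L\mu_\up<1,\qquad\inf_{t\ge0}\dot\mu(t)>-\infty,
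\end{equation}
and that $X$ and $M(X)$ are It\^o processes. Without strong monotonicity, the rates in \cite{BS} are ergodic and hold in expectation.

Square-integrability is also the hypothesis for almost sure convergence in the work of Maulen-Soto, Fadili and Attouch \cite{MFA} on gradients and cocoercive operators. The same is true of the work of Garrido, P\'erez-Aros and Staudigl \cite{GPS} on stochastic differential inclusions without correction term. A second order stochastic system for monotone equations is analyzed in \cite{BS2}.

Much larger noise is known to be admissible when the dynamics is confined. For a class of scalar annealing diffusions with decreasing noise, Chan and Williams \cite{CW} identified the threshold $\sigma^2(t)\log t\to0$. Appleby, Cheng and Rodkina \cite{ACR} treated finite-dimensional equations with a unique, globally stable equilibrium and state-independent noise. They removed the monotonicity of the noise by means of a summability criterion, which is condition \eqref{N1} below. Mertikopoulos and Staudigl \cite{MS1,MS2} used the logarithmic condition for mirror descent on compact sets, for convex problems and for strictly monotone variational inequalities.

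These results rest on compactness or on attraction towards a single point. Neither is available for \eqref{eq:SDE}. Once the noise is not square-integrable the trajectory may be unbounded, and the residual of the noiseless flow does not decay uniformly in the starting point.

For constant parameters, $X+\mu V$ follows a continuous time version of the stochastic Krasnoselskii--Mann iteration. Bounds in expectation for the last iterate of that method were obtained by Bravo and Cominetti \cite{BrC}, by Cortild, Cartis and Peypouquet \cite{CCP}, and by Tamizholi, Chandak and Singh \cite{TCS}. For bounded variance and step sizes of order $k^{-b}$, $b\le1/2$, the last paper bounds the mean squared residual by $\mathcal O(k^{-b}\log^2k)$. It also gives a lower bound of order $k^{-b}\log k$.

Some of our tools have predecessors. The comparison with a noiseless trajectory, whose residual is nonincreasing, is used in \cite{CCP,TCS}. In Lemma \ref{lem:exp} we steer the comparison trajectory towards the noisy one, in the spirit of the moving reference points of Zamani and Glineur \cite{ZG}. The direct sum of rotations in Theorem \ref{thm:nec} is an infinite-horizon version of \cite[Example 2]{TCS}. The passage from first moments to exponential integrability in Section \ref{sec3} is reminiscent of the John--Nirenberg inequality \cite{JN}.

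\subsection{Our contributions}\label{subsec12}

Set $s_k:=\int_{k-1}^k\sigma_\infty^2(t)\,dt$ for $k\ge1$. With the convention $e^{-\varepsilon/0}=0$, consider the conditions
\begin{gather}
\sum_{k\ge1}e^{-\varepsilon/s_k}<+\infty\quad\forall\varepsilon>0,\tag{N1}\label{N1}\\
\lim_{k\to+\infty}\ \sum_{j=1}^k\frac{s_j}{k+1-j}=0.\tag{N2}\label{N2}
\end{gather}

In Section \ref{sec2} we prove that $V(t)\to0$ almost surely for every maximally monotone operator with a zero and every diffusion term with envelope $\sigma_\infty$ \emph{if and only if} \eqref{N1} and \eqref{N2} hold (Theorems \ref{thm:conv} and \ref{thm:nec}). Both conditions hold if $\sigma_\infty$ is square-integrable, and both hold if $\sigma_\infty^2(t)\log t\to0$. For nonincreasing envelopes the latter condition is necessary already on the real line. For square-integrable noise we recover all conclusions of \cite[Theorem 2.4]{BS}, with weak convergence in infinite dimensions. This needs neither the Lipschitz continuity of $M$, nor the last two conditions in \eqref{eq:old}, nor the It\^o process hypothesis.

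In Section \ref{sec3} we determine the worst-case almost sure size of the residual, including the constant (Theorem \ref{thm:rate}). For example, if $\zer M\neq\emptyset$, the parameters are constant and $\sigma_\infty(t)=\sigma_*(1+t)^{-a}$ with $0\le a<1/2$, then
\[
\limsup_{t\to+\infty}\frac{t^a\,\|V(t)\|}{\sqrt{\log t}}\le\frac{\sigma_*}{\sqrt{\gamma\mu}}\quad\text{a.s.},
\]
and equality occurs in $\R^2$. Thus no maximally monotone operator, in any dimension, produces larger fluctuations than a scalar Ornstein--Uhlenbeck process. For square-integrable envelopes with $\sigma_\infty^2(t)=o(1/(t\log t))$ we obtain $\|V(t)\|=o(1/\sqrt t)$ almost surely.

\section{Continuous time system: existence, uniqueness and exact conditions for almost sure convergence}\label{sec2}

We use the notation
\[
Z(t):=X(t)+\mu(t)V(t),\qquad\Sigma(t):=\sigma(t,X(t)),\qquad N(t):=\int_0^t\Sigma(r)\,dW(r),\qquad g(t):=\gamma(t)\mu(t),
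\]
as well as $g_-:=\gamma_\low\mu_\low$ and $g_+:=\gamma_\up\mu_\up$.

For $\lambda>0$, the resolvent $J_{\lambda M}:=(\Id+\lambda M)^{-1}$ is nonexpansive, and the Yosida approximation $M_\lambda:=(\Id-J_{\lambda M})/\lambda$ is monotone and $1/\lambda$-Lipschitz continuous \cite{BC}. The relations $v\in M(x)$ and $z=x+\lambda v$ hold exactly when $x=J_{\lambda M}(z)$ and $v=M_\lambda(z)$. In particular, $v=M_\lambda(z)$ implies $v=M_{\lambda'}(z+(\lambda'-\lambda)v)$, and hence
\begin{equation}\label{eq:yosida}
\lambda'\|M_{\lambda'}(z')-M_\lambda(z)\|\le\|z'-z-(\lambda'-\lambda)M_\lambda(z)\|\qquad\forall z,z'\in\cH\ \ \forall\lambda,\lambda'>0 .
\end{equation}
So $(\lambda,z)\mapsto M_\lambda(z)$ has linear growth in $z$ and is Lipschitz continuous on bounded subsets of $[\mu_\low,\mu_\up]\times\cH$.

Well-posedness follows from the change of variables used in \cite{AS,BS}.

\begin{thm}\label{thm:exist}
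The system \eqref{eq:SDE} has a unique continuous adapted solution $(X,V)$, and
\[
\E\Big(\sup_{t\le T}\big(\|X(t)\|^2+\|V(t)\|^2\big)\Big)<+\infty\qquad\forall T>0.
\]
It has the Markov property: given $\cF_s$, the process $(X,V)(s+\cdot)$ has the law of the solution with data $\mu(s+\cdot)$, $\gamma(s+\cdot)$, $\sigma(s+\cdot,\cdot)$ and initial point $(X(s),V(s))$.
\end{thm}

\begin{proof}
The system is equivalent to $X=J_{\mu M}(Z)$, $V=M_\mu(Z)$ and
\[
dZ(t)=-(\gamma(t)-\dot\mu(t))M_{\mu(t)}(Z(t))\,dt+\sigma\big(t,J_{\mu(t)M}(Z(t))\big)\,dW(t),\qquad Z(0)=X_0+\mu(0)V_0 .
\]
On bounded time intervals these coefficients are uniformly Lipschitz continuous and of linear growth in the space variable. The statements follow from the standard theory of such equations \cite[Chapters 7 and 9]{DPZ} and from \eqref{eq:yosida}.
\end{proof}

The process $\|V\|^2$ need not be an It\^o process. The next lemma bounds its exponential moments by comparing $Z$ with a path of finite variation.

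\begin{lem}\label{lem:exp}
Let $T,\theta,\eta>0$ be such that
\[
q(t):=\eta\mu(T)^2+2\int_t^T\big(g(r)-\theta\sigma_\infty^2(r)\big)\,dr>0\qquad\forall t\in[0,T].
\]
Then, for every $(x,a)\in\gra M$,
\[
\E\exp\left(\frac{\theta\|V(T)\|^2}{1+\eta}\right)\le\exp\left(\theta\left[\|a\|^2+\frac{\|Z(0)-x-\mu(0)a\|^2}{q(0)}+\int_0^T\frac{\sigma_\infty^2(t)}{q(t)}\,dt\right]\right).
\]
\end{lem}

\begin{proof}
For each path of $Z$, let $u$ be the solution on $[0,T]$ of
\[
\dot u=-(\gamma-\dot\mu)M_\mu(u)+\frac{2g}{q}(Z-u),\qquad u(0)=x+\mu(0)a .
\]
The right-hand side is uniformly Lipschitz continuous in $u$. By Picard iteration, $u$ exists, is adapted and has Lipschitz continuous paths. Set $v:=M_\mu(u)$, $y:=u-\mu v$ and $\Delta:=Z-u$. Then $v(0)=a$ and $v(t)\in M(y(t))$.

By \eqref{eq:yosida}, the paths of $v$ and $y$ are Lipschitz continuous, hence differentiable almost everywhere. Monotonicity, applied to difference quotients, gives $\langle\dot y,\dot v\rangle\ge0$. The equation for $u$ reads $\dot y+\mu\dot v+\gamma v=\frac{2g}{q}\Delta$. Taking the inner product with $\dot v$, we get, almost everywhere,
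\begin{equation}\label{eq:vdot}
\frac{d}{dt}\|v\|^2\le\frac2\gamma\left(\frac{2g}{q}\langle\Delta,\dot v\rangle-\mu\|\dot v\|^2\right)\le\frac{2g}{q^2}\|\Delta\|^2 .
\end{equation}

Next,
\[
d\Delta=-(\gamma-\dot\mu)\big(M_\mu(Z)-M_\mu(u)\big)\,dt-\frac{2g}{q}\Delta\,dt+\Sigma\,dW .
\]
Since $M_\mu$ is monotone and $\gamma-\dot\mu>0$, It\^o's formula yields
\begin{equation}\label{eq:delta}
d\frac{\|\Delta\|^2}{q}\le\left(\frac{2(g-\theta\sigma_\infty^2)-4g}{q^2}\|\Delta\|^2+\frac{\sigma_\infty^2}{q}\right)dt+dQ,\qquad Q(t):=\int_0^t\frac2q\langle\Delta,\Sigma\,dW\rangle .
\end{equation}
The quadratic variation of $Q$ satisfies $d[Q]\le4\sigma_\infty^2q^{-2}\|\Delta\|^2dt$. Adding \eqref{eq:vdot} and \eqref{eq:delta}, we find for $\mathcal E:=\|v\|^2+\|\Delta\|^2/q$ that
\[
\mathcal E(T)\le\mathcal E(0)+\int_0^T\frac{\sigma_\infty^2}{q}\,dt+Q(T)-\frac\theta2[Q](T).
\]
The process $\exp(\theta Q-\frac{\theta^2}{2}[Q])$ is a nonnegative local martingale, so its expectation is at most $1$. It remains to note that, by $q(T)=\eta\mu(T)^2$ and the Cauchy--Schwarz inequality,
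\[
\|V(T)\|^2\le\left(\|v(T)\|+\frac{\|\Delta(T)\|}{\mu(T)}\right)^2\le(1+\eta)\,\mathcal E(T).\qedhere
\]
\end{proof}

The second lemma turns a bound valid at most times into a bound valid at all large times. For $0<\delta\le1\le t$ we write
\[
w_\delta(t):=\max\{\|N(r)-N(r')\|:r,r'\in[t-\delta,t]\}.
\]

\begin{lem}\label{lem:alltimes}
Let $b:[2,+\infty)\to(0,+\infty)$ be continuous, with $\max_{s\in[t-1,t]}b(s)/b(t)\to1$ as $t\to+\infty$. Suppose that, almost surely, the set $\{t\ge2:\|V(t)\|>b(t)\}$ has finite Lebesgue measure and
\[
\lim_{\delta\downarrow0}\limsup_{t\to+\infty}\frac{w_\delta(t)}{b(t)}=0.
\]
Then $\limsup_{t\to+\infty}\|V(t)\|/b(t)\le1$ almost surely.
\end{lem}

\begin{proof}
Let $t-\delta\le s\le r\le t$. By \eqref{eq:yosida} and \eqref{eq:SDE},
\begin{align*}
\mu_\low\|V(r)-V(s)\|&\le\|Z(r)-Z(s)-(\mu(r)-\mu(s))V(s)\|\\
&\le\int_s^r(\gamma(r')-\dot\mu(r'))\|V(r')-V(s)\|\,dr'+\gamma_\up\delta\|V(s)\|+w_\delta(t).
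\end{align*}
As $\int_s^t(\gamma-\dot\mu)\le\gamma_\up+\mu_\up$, Gronwall's lemma gives
\[
\|V(t)\|\le(1+C\delta)\|V(s)\|+Cw_\delta(t),
\]
where $C$ depends only on the bounds in \eqref{eq:param}. For fixed $\delta$ and all large $t$, the first hypothesis provides $s\in[t-\delta,t]$ with $\|V(s)\|\le b(s)$. We divide by $b(t)$, let $t\to+\infty$, and then let $\delta\downarrow0$.
\end{proof}

The closure of $\ran M$ is convex \cite[Chapter 21]{BC}, so it has a unique element $v^*$ of minimal norm. This vector is familiar from the noiseless theory \cite{Pazy}, and $v^*=0$ if $\zer M\ne\emptyset$. We can now prove the convergence theorem.

\begin{thm}\label{thm:conv}
Let $M$ be maximally monotone and let $(X,V)$ be the solution of \eqref{eq:SDE}.
\begin{enumerate}[(i)]
\item If \eqref{N1} and \eqref{N2} hold, then $\lim_{t\to+\infty}\|V(t)-v^*\|=0$ a.s.
\item Conditions \eqref{N1} and \eqref{N2} hold if $\sigma_\infty$ is square-integrable, and also if $\sigma_\infty^2(t)\log t\to0$.
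\item Suppose that $\zer M\ne\emptyset$ and that $\sigma_\infty$ is square-integrable. Then $\sup_{t\ge0}\E(\|X(t)\|^2)<+\infty$. Moreover, almost surely, $X$ is bounded, $\|V(t)\|\to0$, the limit $\lim_{t\to+\infty}\|X(t)-x^*\|$ exists for all $x^*\in\zer M$, and $X(t)$ converges weakly to a $\zer M$-valued random variable.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Define the maximal averages
\[
\bar s_k:=\max_{1\le j\le k}\frac{s_j+\dots+s_k}{k+1-j}.
\]
By Lemma \ref{lem:maximal}, $\sum_ke^{-\varepsilon/\bar s_k}<+\infty$ for all $\varepsilon>0$. Increasing $\sigma_\infty$ on $[0,1]$ if necessary, we may assume that $\bar s_k>0$ for all $k$.

Fix $(x,a)\in\gra M$ and $\eta>0$, and set $c:=\min\{\eta\mu_\low^2/4,\,g_-\}$. For $T\in(k-1,k]$ we apply Lemma \ref{lem:exp} with $\theta:=c/(2\bar s_k)$. If $t\le T$ and $t\in[j-1,j)$, then $k+1-j\le2+T-t$, and so $\int_t^T\sigma_\infty^2\le\bar s_k(2+T-t)$. Consequently,
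\[
q(t)\ge2c(2+T-t)-2\theta\bar s_k(2+T-t)=c(2+T-t)\ge c(k+1-j).
\]
The square bracket in Lemma \ref{lem:exp} is therefore at most
\[
\|a\|^2+\frac{\|Z(0)-x-\mu(0)a\|^2}{ck}+\frac1c\sum_{j=1}^k\frac{s_j}{k+1-j}.
\]
By \eqref{N2}, this does not exceed $\|a\|^2+\eta$ for large $k$. With $b^2:=(1+\eta)(\|a\|^2+2\eta)$, Markov's inequality gives
\[
\Pb(\|V(T)\|>b)\le e^{-\theta\eta}=e^{-c\eta/(2\bar s_k)}\qquad\text{for }T\in(k-1,k]\text{ and }k\text{ large}.
\]
The right-hand side is summable in $k$. By Fubini's theorem, $\{t:\|V(t)\|>b\}$ has finite measure almost surely.

Lemma \ref{lem:osc} on the intervals $[k-1,k]$, condition \eqref{N1} and the Borel--Cantelli lemma show that $w_1(t)\to0$ a.s. Hence Lemma \ref{lem:alltimes} yields $\limsup_{t\to+\infty}\|V(t)\|\le b$ a.s. Letting $\eta\to0$ and $\|a\|\to\|v^*\|$ along sequences, we obtain $\limsup_{t\to+\infty}\|V(t)\|\le\|v^*\|$ a.s.

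Finally, $V(t)\in\ran M$, and $v^*$ is the projection of $0$ onto the closure of this set. Therefore $\|V(t)-v^*\|^2\le\|V(t)\|^2-\|v^*\|^2$, which proves (i).

(ii) If $\sum_ks_k<+\infty$, then \eqref{N1} follows from $e^{-\varepsilon/s}\le s/\varepsilon$, and \eqref{N2} follows by dominated convergence. If $\sigma_\infty^2(t)\log t\to0$, then $s_k\log k\to0$. So $e^{-\varepsilon/s_k}\le k^{-2}$ for large $k$, and
\[
\sum_{j=1}^k\frac{s_j}{k+1-j}\le\frac2k\sum_{j\le k/2}s_j+(1+\log k)\max_{k/2<j\le k}s_j\to0 .
\]

(iii) By (i) and (ii), $\|V(t)\|\to0$ a.s. The rest follows the scheme of \cite{MFA,BS}. For $x^*\in\zer M$, It\^o's formula gives
\begin{equation}\label{eq:energy}
\|Z(t)-x^*\|^2+U(t)=\|Z(0)-x^*\|^2+\int_0^t\|\Sigma\|_\HS^2\,dr+2\int_0^t\langle Z-x^*,\Sigma\,dW\rangle ,
\end{equation}
where $U(t):=2\int_0^t(\gamma-\dot\mu)\langle Z-x^*,V\rangle\,dr$. By monotonicity $\langle Z-x^*,V\rangle\ge\mu\|V\|^2$. Thus $U$ is nondecreasing and
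\begin{equation}\label{eq:U}
U(t)\ge2g_-\int_0^t\|V(r)\|^2\,dr .
\end{equation}
Since $\|X-x^*\|\le\|Z-x^*\|$, the moment bound follows by taking expectations in \eqref{eq:energy}.

By Theorem \ref{thm:semimart}, almost surely $U$ is bounded and $\|Z(t)-x^*\|$ has a finite limit. As $Z-X=\mu V\to0$, the distance $\|X(t)-x^*\|$ has the same limit. Outside a single null set this holds for all $x^*$ in a countable dense subset of $\zer M$, and then for all $x^*\in\zer M$ by the triangle inequality.

The graph of $M$ is sequentially closed in the weak $\times$ strong topology, so every weak sequential cluster point of $X$ is a zero of $M$. Opial's lemma gives weak convergence to a point of $\zer M$. The limit is measurable because $\cH$ is separable.
\end{proof}

The conditions on the envelope cannot be weakened, even for linear operators with an arbitrarily small Lipschitz constant.

\begin{thm}\label{thm:nec}
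Let $\mu$, $\gamma$, $\sigma_\infty$ and $L>0$ be given. In each case below there are a linear monotone operator $M$ with $\|M\|\le L$ and a state-independent diffusion term, with $\cK=\R$ and $\|\sigma(t)\|=\sigma_\infty(t)$, such that the solution started at $X_0=0$ has the stated property.
\begin{enumerate}[(i)]
\item If \eqref{N1} fails: $\cH=\R$, $\zer M=\{0\}$ and $\Pb(\|V(t)\|\to0)=0$.
\item If \eqref{N2} fails: $\cH=\ell^2$, $\zer M=\{0\}$ and $\Pb(\|V(t)\|\to0)=0$.
\item If $\sigma_\infty$ is not square-integrable: $\cH=\R$, and $X$ is almost surely unbounded.
\end{enumerate}
\end{thm}

\begin{proof}
(i) This is the classical argument, cf.\ \cite{ACR}. Take $M=L\Id$ and $\sigma=\sigma_\infty$. On the event $\{V(t)\to0\}$ we have $Z=(L^{-1}+\mu)V\to0$, and hence
\[
\xi_k:=N(k)-N(k-1)=Z(k)-Z(k-1)+\int_{k-1}^k(\gamma-\dot\mu)V\,dt\to0 .
\]
The $\xi_k$ are independent centered Gaussian variables with variances $s_k$. So $\Pb(\xi_k^2\ge\varepsilon)\ge c\,e^{-\varepsilon/s_k}$ with an absolute constant $c>0$. If the series in \eqref{N1} diverges for some $\varepsilon$, then almost surely $\xi_k^2\ge\varepsilon$ infinitely often.

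(ii) We identify $\R^2$ with $\C$. For $l>0$ the map $x\mapsto x/(\ii l)$ is monotone and has norm $1/l$. For this operator $Z=(\mu+\ii l)V$, and \eqref{eq:SDE} becomes
\begin{equation}\label{eq:rot}
dV=-\frac{\gamma}{\mu+\ii l}V\,dt+\frac{\sigma(t)}{\mu+\ii l}\,dW,\qquad\text{where}\quad\operatorname{Re}\frac{\gamma}{\mu+\ii l}=\frac{g}{\mu^2+l^2}.
\end{equation}

Each fixed term of the sum in \eqref{N2} tends to $0$ as $k\to+\infty$. Since \eqref{N2} fails, there are $c>0$ and integers $0=k_0<k_1<\dots$ with
\[
\sum_{k_{n-1}<j\le k_n}\frac{s_j}{k_n+1-j}\ge c\qquad\forall n\ge1 .
\]
For $k_{n-1}<j\le k_n$ put $l_j:=\sqrt{k_n+1-j}/L$. On the space of square-summable complex sequences, regarded as a real Hilbert space, define
\[
M(x):=\big(x_j/(\ii l_j)\big)_{j\ge1},\qquad\sigma(t):=\sigma_\infty(t)e_j\quad\text{for }t\in[j-1,j),
\]
where $e_j$ is the $j$-th unit sequence. Each coordinate $V_j$ solves an equation of the form \eqref{eq:rot}. Variation of constants and It\^o's isometry give, for $k_{n-1}<j\le k_n$,
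\[
\E(|V_j(k_n)|^2)\ge\frac{s_j}{\mu_\up^2+l_j^2}\exp\left(-\frac{2g_+(k_n+1-j)}{l_j^2}\right)\ge\frac{e^{-2g_+L^2}}{\mu_\up^2+L^{-2}}\cdot\frac{s_j}{k_n+1-j}.
\]
Thus $\E(\|V(k_n)\|^2)\ge c'$ for some $c'>0$ and all $n\geq1$.

The vector $V(k_n)$ is centered Gaussian, so $\E(\|V(k_n)\|^4)\le3\,(\E(\|V(k_n)\|^2))^2$. The Paley--Zygmund inequality yields $\Pb(\|V(k_n)\|^2\ge c'/2)\ge1/12$, and therefore $\Pb(\|V(t)\|\to0)<1$. The processes $V_j$ are independent, and each of them tends to $0$ because it receives no noise after time $j$. Hence $\{\|V(t)\|\to0\}$ is a tail event for $(V_j)_{j\ge1}$, and its probability is $0$ by Kolmogorov's zero-one law.

(iii) For $M=0$ and $\sigma=\sigma_\infty$, the process $X=N$ is a Brownian motion run with the unbounded clock $\int_0^t\sigma_\infty^2$.
\end{proof}

\begin{rmk}\label{rmk:monotone}
Let $\sigma_\infty$ be nonincreasing. Under \eqref{N1} the sequence $ke^{-\varepsilon/s_k}$ is bounded for every $\varepsilon>0$, so $s_k\log k\to0$. Together with Theorem \ref{thm:conv}(ii) this gives
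\[
\eqref{N1}\iff\sigma_\infty^2(t)\log t\to0\iff\eqref{N1}\text{ and }\eqref{N2}.
\]
The example in Theorem \ref{thm:nec}(i) embeds in every nonzero Hilbert space. So for nonincreasing envelopes the logarithmic condition is exact in each $\R^n$ as well.
\end{rmk}

\begin{rmk}\label{rmk:indep}
In general neither condition implies the other. If $s_{2^n}=1/\log n$ for $n\ge2$ and $s_k=0$ otherwise, then only \eqref{N2} holds. Conversely, choose $J_n$ with $\sum_{j\le J_n}1/(j\log(j+1))\ge n$. On disjoint blocks put $s_{k_n+1-j}=1/(n\log(j+1))$ for $1\le j\le J_n$, and put $s_k=0$ elsewhere. Then only \eqref{N1} holds.

Our proof that \eqref{N2} is necessary uses infinitely many dimensions. We do not decide whether, for such irregular envelopes, \eqref{N2} can be relaxed in a fixed finite dimension.
\end{rmk}

\begin{rmk}\label{rmk:dist}
If $\cH=\R^n$ and $\zer M$ is nonempty and bounded, then \eqref{N1} and \eqref{N2} also give $\dist(X(t),\zer M)\to0$ a.s. Since $\gra M$ is closed, it is enough to see that $X$ is bounded on $\{V(t)\to0\}$. Suppose that $\|X(t_k)\|\to+\infty$ and $X(t_k)/\|X(t_k)\|\to d$. Monotonicity gives $\langle a,d\rangle\le0$ for all $(x,a)\in\gra M$. Then $\langle a,x-x^*-\lambda d\rangle\ge0$ for $x^*\in\zer M$ and $\lambda\ge0$. By maximality $x^*+\lambda d\in\zer M$ for all $\lambda\geq0$, a contradiction.
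\end{rmk}

\section{Continuous time system: sharp almost sure convergence rates}\label{sec3}

For noise of constant size, the integral in Lemma \ref{lem:exp} grows like $\log T$. The rotations in Theorem \ref{thm:nec}(ii) show that this growth can occur at a prescribed time $T$. It has the same order as the fluctuations we want to measure, so Lemma \ref{lem:exp} alone does not give the right constant. We first prove that the loss disappears after integration in time.

\subsection{Exponential integrability in time}\label{subsec31}

We call a system \eqref{eq:SDE} \emph{normalized} if \eqref{eq:sigma} holds with $\sigma_\infty=\sqrt g$. The four bounds in \eqref{eq:param} are kept fixed, and all other data are arbitrary. For $\rho\ge0$ we set
\[
Y(t):=\|V(t)\|^2,\qquad C_\rho:=\{x\in\cH:\exists a\in M(x)\text{ with }\|a\|^2\le\rho\},\qquad\Psi_\rho(t):=\dist(Z(t),C_\rho)^2 .
\]
The function $\rho\mapsto\Psi_\rho(t)$ is nonincreasing. Since $Z-X=\mu V$,
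\begin{equation}\label{eq:level}
Y(t)\le\rho\quad\Longrightarrow\quad\Psi_\rho(t)\le\mu_\up^2\rho .
\end{equation}

The following estimates come from a comparison with the flow of $-M$ \emph{without} correction term.

\begin{lem}\label{lem:orbit}
Consider a normalized system and let $h>0$.
\begin{enumerate}[(i)]
\item Let $x\in C_\rho$, $m\ge4$ and $\tau:=\inf\{t\ge0:Y(t)\le\rho+m\}$. Then
\[
\Pb(\tau>h)\le\left(\frac{\|Z(0)-x\|^2}{g_-h}\right)^{m/2}.
\]
\item Let $\rho\ge Y(0)$. Let $f:\R_+\to[0,1]$ be nondecreasing and continuously differentiable, with $f=0$ on $[0,\mu_\up^2\rho]$ and $\sup_{u\geq0}uf'(u)<+\infty$. Then
\[
\E\int_0^hg\,\Big[f(\Psi_\rho)(Y-\rho-1)-2\Psi_\rho f'(\Psi_\rho)\Big]\,dt\le0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $x\in C_\rho$ and $s\ge0$. Theorem \ref{thm:brezis} and the time change $t\mapsto\int_s^t(\gamma-\dot\mu)$ provide a locally Lipschitz continuous path $y:[s,+\infty)\to C_\rho$ with $y(s)=x$ and, almost everywhere,
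\[
\dot y(t)=-(\gamma(t)-\dot\mu(t))a(t),\qquad a(t)\in M(y(t)),\qquad\|a(t)\|^2\le\rho .
\]
We call $y$ the orbit from $(s,x)$. By monotonicity,
\[
2\langle Z-y,V-a\rangle\ge2\mu\langle V,V-a\rangle\ge\mu(Y-\rho).
\]
By It\^o's formula, $B:=\|Z-y\|^2$ therefore satisfies $dB=D\,dt+dQ$, where $Q$ is a continuous local martingale and
\begin{equation}\label{eq:B}
D\le g-(\gamma-\dot\mu)\mu\,(Y-\rho),\qquad d[Q]\le4gB\,dt .
\end{equation}

(i) Take the orbit from $(0,x)$ and set $\widetilde B(t):=B(t)+\int_0^tg$. Before $\tau$ the drift of $\widetilde B$ is at most $(2-m)g$. Hence the drift of $\widetilde B^{m/2}$ is at most
\[
\frac m2\widetilde B^{m/2-1}g\,\big[(2-m)+(m-2)\big]=0 .
\]
So $\widetilde B(\cdot\wedge\tau)^{m/2}$ is a nonnegative local supermartingale, and thus a supermartingale. On $\{\tau>h\}$ we have $\widetilde B(h)\ge g_-h$, and Markov's inequality gives the claim.

(ii) Let $F(u):=\int_0^uf$, $n\ge1$ and $t_j:=jh/n$. Using a countable dense subset of the nonempty set $C_\rho$, choose countably valued $\cF_{t_j}$-measurable points $x_j\in C_\rho$ with
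\[
\|Z(t_j)-x_j\|^2\le\Psi_\rho(t_j)+n^{-2}.
\]
On $[t_j,t_{j+1})$ let $B_n:=\|Z-y_j\|^2$, where $y_j$ is the orbit from $(t_j,x_j)$. The orbits stay in $C_\rho$, and $F$ is nondecreasing and $1$-Lipschitz continuous. Hence
\[
F(\Psi_\rho(t_{j+1}))-F(\Psi_\rho(t_j))\le F(B_n(t_{j+1}-))-F(B_n(t_j))+n^{-2}.
\]
We apply It\^o's formula and \eqref{eq:B} to the right-hand side, take expectations and sum over $j$. The stochastic integrals have mean zero by the moment bound in Theorem \ref{thm:exist}, and $F(\Psi_\rho(0))=0$ by \eqref{eq:level}. This gives
\[
0\le\E\big(F(\Psi_\rho(h))\big)\le\frac1n+\E\int_0^h\Big[f(B_n)\big(g-(\gamma-\dot\mu)\mu(Y-\rho)\big)+2gB_nf'(B_n)\Big]\,dt .
\]
The process $Z$ is continuous, and the orbits have speed at most $\sqrt\rho\,\sup_{[0,h]}(\gamma-\dot\mu)$. Therefore $B_n(t)\to\Psi_\rho(t)$ as $n\to+\infty$. The integrand is bounded in absolute value by a constant multiple of $1+Y$, so dominated convergence lets us replace $B_n$ by $\Psi_\rho$ and drop $1/n$. Finally, $f(\Psi_\rho)(Y-\rho)\ge0$ by \eqref{eq:level}, and $(\gamma-\dot\mu)\mu\ge g$. The claim follows.
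\end{proof}

The next proposition is the core of this section. Its bound is linear in $h$, and it covers every $\theta<1$.

\begin{prop}\label{prop:occ}
For every $\theta\in[0,1)$ there is $p\ge0$, depending only on $\theta$ and on the bounds in \eqref{eq:param}, with the following property. For every normalized system, every $\Lambda\ge2$ and every $h\ge1$, the truncation $\bar Y:=\min\{Y,\Lambda\}$ satisfies
\begin{equation}\label{eq:occ}
\E\int_0^he^{\theta\bar Y(t)}\,dt\le\Lambda^p\,h\,e^{\theta\bar Y(0)} .
\end{equation}
More generally, if $\sigma_\infty^2\le g$ on $[t_0,+\infty)$ and $\tau\ge t_0$ is a bounded stopping time, then
\begin{equation}\label{eq:occstop}
\E\left(\int_\tau^{\tau+h}e^{\theta\bar Y(t)}\,dt\ \Big|\ \cF_\tau\right)\le\Lambda^p\,h\,e^{\theta\bar Y(\tau)} .
\end{equation}
\end{prop}

\begin{proof}
Call $\theta$ \emph{good} if \eqref{eq:occ} holds, with one exponent $p$, for all normalized systems, all $\Lambda\ge2$ and all $h\ge1$. For good $\theta$, the Markov property gives \eqref{eq:occstop} when $\tau$ takes finitely many values. A general $\tau$ is a decreasing limit of such stopping times, and \eqref{eq:occstop} passes to the limit because $\bar Y$ is bounded and continuous. So it suffices to prove that every $\bar\theta\in(0,1)$ is good.

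Fix $\bar\theta$, and define $\theta_1$ and $\beta>0$ by
\[
\theta_1:=\frac{1+\bar\theta}2,\qquad1+3\beta=\frac1{\bar\theta}.
\]
The constants $C$, $K$ and $m$ below depend only on $\bar\theta$ and on the bounds in \eqref{eq:param}. Since $\Lambda\ge2$, constant factors can be absorbed into powers of $\Lambda$.

\emph{Step 1: a pointwise bound.} Let $t>0$ and $0<\theta'\le\theta_1$, and let $(x,a)\in\gra M$ satisfy $\|Z(0)-x-\mu(0)a\|^2\le4t$. We use Lemma \ref{lem:exp} with $T=t$, $\eta=1/\Lambda$, $\sigma_\infty^2=g$ and exponent $\theta'$. Here $q(0)\ge2(1-\theta_1)g_-t$ and
\[
\int_0^t\frac gq\,dr=\frac1{2(1-\theta')}\log\frac{q(0)}{q(t)}\le\frac1{2(1-\theta_1)}\log\left(1+\frac{2g_+\Lambda t}{\mu_\low^2}\right).
\]
Moreover, $\bar Y\le Y/(1+\eta)+1$. Hence there is $K$ such that
\begin{equation}\label{eq:pointwise}
\E\big(e^{\theta'\bar Y(t)}\big)\le\big(\Lambda(2+t)\big)^Ke^{\theta'\|a\|^2}.
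\end{equation}

Set $m:=\max\{4,\,7K/(\theta_1-\bar\theta)\}$. Clearly $0$ is good. We will show that, if $\theta_0$ is good with exponent $p_0$, then every $\theta$ with
\begin{equation}\label{eq:step}
\theta_0<\theta\le\min\left\{\theta_0+\frac\beta{2m},\ \bar\theta\right\}
\end{equation}
is good. The increment $\beta/(2m)$ does not depend on $\theta_0$ or $p_0$, so $\bar\theta$ is reached in finitely many steps.

Let $\theta$ satisfy \eqref{eq:step}. We work with
\[
R_0:=\mu_\up\sqrt\Lambda,\qquad R\ge\max\{\Lambda,\,4^{1/\beta}R_0\},\qquad H:=R^4,
\]
where $R$ will be chosen in Step 4. Note that $(\Lambda(2+t))^K\le R^{7K}$ for $t\le2H$.

\emph{Step 2: starting close to a level set.} We claim that there is $p_1$, independent of $R$, $\Lambda$ and the normalized system, such that
\begin{equation}\label{eq:local}
0\le\rho\le\Lambda\ \text{ and }\ \Psi_\rho(0)<R^2\quad\Longrightarrow\quad\frac1H\,\E\int_H^{2H}e^{\theta\bar Y(t)}\,dt\le\Lambda^{p_1}R^{\beta/2}e^{\theta\rho}.
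\end{equation}
Choose $(x,a)\in\gra M$ with $\|a\|^2\le\rho$ and $\|Z(0)-x\|\le R$. For $t\in[H,2H]$ we have
\[
\|Z(0)-x-\mu(0)a\|^2\le(R+R_0)^2\le4t,
\]
so \eqref{eq:pointwise} applies. Let $\tau$ be as in Lemma \ref{lem:orbit}(i) and write $\zeta(t):=\bar Y(t)-\rho$. Distinguishing the cases $\zeta(t)\ge m\log R$ and $\zeta(t)<m\log R$, we see that
\[
e^{\theta\zeta(t)}\le R^{-m(\theta_1-\theta)}e^{\theta_1\zeta(t)}+R^m\mathbf 1_{\{\tau>H\}}+R^{m(\theta-\theta_0)}e^{\theta_0\zeta(t)}\mathbf 1_{\{\tau\le H\}} .
\]
We take expectations and average over $t\in[H,2H]$.

The first term contributes at most $1$, by \eqref{eq:pointwise} with $\theta'=\theta_1$ and the choice of $m$. By Lemma \ref{lem:orbit}(i), the second contributes at most $R^m(g_-R^2)^{-m/2}=g_-^{-m/2}$. On $\{\tau\le H\}$ we have $[H,2H]\subseteq[\tau,\tau+2H]$ and $\zeta(\tau)\le m$. So \eqref{eq:occstop} for $\theta_0$, applied at $\tau\wedge H$, and \eqref{eq:step} show that the third term contributes at most $2e^m\Lambda^{p_0}R^{\beta/2}$. This proves \eqref{eq:local}.

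\emph{Step 3: the time spent far from the level sets.} Fix a normalized system and $h\ge1$. We may assume that $\rho_0:=Y(0)<\Lambda$, since otherwise \eqref{eq:occ} is trivial. Define
\[
G:=\E\int_0^he^{\theta\bar Y(t)}\,dt<+\infty,\qquad\hat\rho(t):=\inf\big(\{\rho\in[\rho_0,\Lambda]:\Psi_\rho(t)<R^2\}\cup\{\Lambda\}\big).
\]
We claim that
\begin{equation}\label{eq:global}
\E\int_0^he^{\theta\hat\rho(t)}\,dt\le C\Lambda h\,e^{\theta\rho_0}+C\left(\frac{R_0}R\right)^\beta G .
\end{equation}
To prove this, put
\[
\delta:=\big((R/R_0)^{\beta/2}-1\big)^{-2}\le4(R_0/R)^\beta,\qquad\chi(u):=\delta\big((u/R_0^2)^{\beta/4}-1\big)_+^2,\qquad f:=\frac\chi{1+\chi}.
\]
The function $f$ is nondecreasing and continuously differentiable, it vanishes on $[0,R_0^2]$, and $f(R^2)=1/2$. For $z:=(u/R_0^2)^{\beta/4}>1$ we have $2u\chi'(u)=\beta\delta z(z-1)\le\beta\delta(2(z-1)^2+1)$. Hence
\[
2uf'(u)\le2\beta f(u)+\beta\delta\,\mathbf 1_{\{u>R_0^2\}} .
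\]
Let $\rho\in[\rho_0,\Lambda]$. We insert this in Lemma \ref{lem:orbit}(ii) and use \eqref{eq:level}, $Y\ge\bar Y$ and $1+3\beta\le1/\theta$. The result is
\begin{equation}\label{eq:eachlevel}
\E\int_0^hg\,f(\Psi_\rho)\Big(\bar Y-\rho-\frac1\theta\Big)\,dt+\beta\,\E\int_0^hg\,f(\Psi_\rho)\,dt\le\beta\delta\,\E\int_0^hg\,\mathbf 1_{\{Y>\rho\}}\,dt .
\end{equation}

We multiply \eqref{eq:eachlevel} by $\theta e^{\theta\rho}$ and integrate over $\rho\in[\rho_0,\Lambda]$. All integrands are bounded, so we may first integrate in $\rho$, for a fixed time and a fixed path. For $c\in(0,1)$, the set $\{\rho\in[\rho_0,\Lambda]:f(\Psi_\rho)>c\}$ is empty or an interval with endpoints $\rho_0$ and $\rho_1$, where $\rho_1\le\bar Y$ by \eqref{eq:level}. In the second case
\[
\int_{\rho_0}^{\rho_1}\theta e^{\theta\rho}\Big(\bar Y-\rho-\frac1\theta\Big)\,d\rho=(\bar Y-\rho_1)e^{\theta\rho_1}-(\bar Y-\rho_0)e^{\theta\rho_0}\ge-\Lambda e^{\theta\rho_0}.
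\]
Integration over $c$ gives
\[
\int_{\rho_0}^\Lambda\theta e^{\theta\rho}f(\Psi_\rho)\Big(\bar Y-\rho-\frac1\theta\Big)\,d\rho\ge-\Lambda e^{\theta\rho_0}.
\]
For the other two terms, since $f(\Psi_\rho)\ge1/2$ for $\rho_0\le\rho<\hat\rho$, we have
\[
\int_{\rho_0}^\Lambda\theta e^{\theta\rho}f(\Psi_\rho)\,d\rho\ge\frac12\big(e^{\theta\hat\rho}-e^{\theta\rho_0}\big),\qquad\int_{\rho_0}^\Lambda\theta e^{\theta\rho}\mathbf 1_{\{Y>\rho\}}\,d\rho\le e^{\theta\bar Y}.
\]
Altogether,
\[
\frac{\beta g_-}2\,\E\int_0^h\big(e^{\theta\hat\rho(t)}-e^{\theta\rho_0}\big)\,dt\le g_+\Lambda h\,e^{\theta\rho_0}+g_+\beta\delta\,G,
\]
which implies \eqref{eq:global}.

\emph{Step 4: closing the estimate.} For every $t\ge0$,
\[
\E\left(\frac1H\int_{t+H}^{t+2H}e^{\theta\bar Y(r)}\,dr\ \Big|\ \cF_t\right)\le\Lambda^{p_1}R^{\beta/2}e^{\theta\hat\rho(t)} .
\]
This is trivial if $\hat\rho(t)=\Lambda$. Otherwise it follows from the Markov property and \eqref{eq:local}, by letting $\rho\downarrow\hat\rho(t)$.

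Each $r\in[2H,h]$ lies in $[t+H,t+2H]$ for a set of times $t\in[0,h]$ of measure $H$. For $r\le2H$ we use \eqref{eq:pointwise} with $(x,a)=(X_0,V_0)$. Together with \eqref{eq:global} we obtain
\begin{align*}
G&\le2HR^{7K}e^{\theta\rho_0}+\Lambda^{p_1}R^{\beta/2}\,\E\int_0^he^{\theta\hat\rho(t)}\,dt\\
&\le\big(2R^{7K+4}+C\Lambda^{p_1+1}R^{\beta/2}\big)h\,e^{\theta\rho_0}+C\Lambda^{p_1}R_0^\beta R^{-\beta/2}\,G .
\end{align*}
Now choose $R=\Lambda^{p_2}$, with $p_2$ so large that, for all $\Lambda\ge2$, the lower bound required of $R$ holds and the coefficient of $G$ is at most $1/2$. As $G$ is finite, the last term can be absorbed on the left. This gives \eqref{eq:occ}, so $\theta$ is good.
\end{proof}

\subsection{The law of the logarithm}\label{subsec32}

A continuous function $\nu:\R_+\to(0,+\infty)$ is regularly varying with index $\alpha$ if $\nu(\lambda t)/\nu(t)\to\lambda^\alpha$ as $t\to+\infty$, for all $\lambda>0$. The convergence is then locally uniform in $\lambda$. If $\alpha>-1$, then $t\nu(t)\to+\infty$ and $\int_0^t\nu\sim t\nu(t)/(1+\alpha)$ by Karamata's theorem; see \cite[Chapter 1]{BGT}.

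\begin{thm}\label{thm:rate}
Let $M$ be maximally monotone with $\zer M\ne\emptyset$, and let $(X,V)$ be the solution of \eqref{eq:SDE}.
\begin{enumerate}[(i)]
\item Let $\nu$ be regularly varying with index $\alpha>-1$, and suppose that $\sigma_\infty^2(t)\le\gamma(t)\mu(t)\nu(t)$ for all large $t$. Then
\begin{equation}\label{eq:lol}
\limsup_{t\to+\infty}\frac{\|V(t)\|^2}{\nu(t)\log t}\le1\quad\text{a.s.}
\end{equation}
\item If $\sigma_\infty$ is square-integrable and $\sigma_\infty^2(t)=o(1/(t\log t))$, then $\|V(t)\|=o(1/\sqrt t)$ a.s.\ as $t\to+\infty$.
\item The constant in (i) is optimal for all $\mu$, $\gamma$ and $\nu$. Namely, for every $L>0$ there are a linear monotone operator of norm $L$ on $\R^2$ and a state-independent diffusion term with $\|\sigma\|_\HS^2=\gamma\mu\nu$ such that, for $X_0=0$, equality holds in \eqref{eq:lol}.
\end{enumerate}
\end{thm}

\begin{proof}
We first prove \eqref{eq:lol} for a regularly varying $\nu$ of \emph{any} index, assuming that $\sigma_\infty^2\le g\nu$ for large $t$ and that
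\begin{equation}\label{eq:ergodic}
\int_{t/2}^t\|V(r)\|^2\,dr=o\big(t\nu(t)\log t\big)\quad\text{a.s.}
\end{equation}
Fix $\varepsilon>0$. Choose $\lambda\in(1,2)$ so close to $1$ that, with $T_j:=\lambda^j$ and $\nu_j:=\max_{[T_{j-1},T_{j+1}]}\nu$, we have $\nu_j\le(1+\varepsilon)\nu(t)$ for all $t\in[T_{j-1},T_{j+1}]$ and all large $j$. Let
\[
\tau_j:=\inf\{t\ge T_{j-1}:\|V(t)\|^2\le\varepsilon\nu_j\log T_j\},\qquad\Lambda_j:=(1+3\varepsilon)\log T_j,\qquad\theta:=\frac{1+\varepsilon}{1+2\varepsilon}.
\]
By \eqref{eq:ergodic}, almost surely $\tau_j\le T_j$ for all large $j$.

Up to time $T_{j+1}$, the pair $\nu_j^{-1/2}(X,V)$ coincides with the solution of the system with operator $x\mapsto\nu_j^{-1/2}M(\nu_j^{1/2}x)$ and diffusion term $\mathbf 1_{\{t\le T_{j+1}\}}\nu_j^{-1/2}\sigma(t,\nu_j^{1/2}x)$. For large $j$ this diffusion term is bounded by $\sqrt g$ on $[T_{j-1},+\infty)$. We apply \eqref{eq:occstop} to this system at $\tau_j\wedge T_j$, with $h=T_{j+1}$ and $\Lambda=\Lambda_j$.

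Let $A_j$ be the Lebesgue measure of $\{t\in[T_j,T_{j+1}]:\|V(t)\|^2\ge\nu_j\Lambda_j\}$. We obtain
\[
\E\big(A_j\mathbf 1_{\{\tau_j\le T_j\}}\big)\le e^{-\theta\Lambda_j}\Lambda_j^p\,T_{j+1}\,T_j^{\theta\varepsilon}=\lambda\,\Lambda_j^p\,T_j^{-\varepsilon},
\]
where $p$ does not depend on $j$. The right-hand side is summable, so $\sum_jA_j<+\infty$ a.s. Hence $\{t\geq2:\|V(t)\|>b(t)\}$ has finite measure almost surely, where
\[
b(t)^2:=(1+\varepsilon)(1+3\varepsilon)\,\nu(t)\log t .
\]

Next fix $\delta\in(0,1]$. For large $j$ we apply Lemma \ref{lem:osc} on $[j\delta,(j+1)\delta]$ with $S=2g_+\delta\nu(j\delta)$ and $r^2=8S\log j$. The resulting probabilities are at most $\sqrt2j^{-2}$. Every interval $[t-\delta,t]$ is covered by two of these intervals, so the Borel--Cantelli lemma gives
\[
\limsup_{t\to+\infty}\frac{w_\delta(t)^2}{\nu(t)\log t}\le256\,g_+\delta\quad\text{a.s.}
\]
Lemma \ref{lem:alltimes} now yields $\limsup_{t\to+\infty}\|V(t)\|/b(t)\le1$ a.s. Letting $\varepsilon\to0$ along a sequence proves \eqref{eq:lol}.

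(i) It remains to verify \eqref{eq:ergodic}. Let $x^*\in\zer M$ and $S(t):=1+\int_0^t\sigma_\infty^2$. By \eqref{eq:energy}, $\E(\|Z(t)-x^*\|^2)=\mathcal O(S(t))$. By It\^o's isometry, the stochastic integral in \eqref{eq:energy} then has second moment $\mathcal O(S(t)^2)$. So \eqref{eq:energy} and \eqref{eq:U} give
\[
\E\left(\Big(\int_0^t\|V(r)\|^2\,dr\Big)^2\right)=\mathcal O\big(S(t)^2\big).
\]
Chebyshev's inequality and the Borel--Cantelli lemma imply that $\int_0^{2^j}\|V\|^2=o(jS(2^j))$ a.s. Since $\alpha>-1$, we have $S(t)=\mathcal O(t\nu(t))$, and \eqref{eq:ergodic} follows by regular variation.

(ii) For $c>0$ take $\nu(t):=c/((t+2)\log(t+2))$. Then $\sigma_\infty^2\le g\nu$ for large $t$. By \eqref{eq:U} and the boundedness of $U$, we have $\int_0^{+\infty}\|V\|^2<+\infty$ a.s., which gives \eqref{eq:ergodic}. Thus $\limsup_{t\to+\infty}t\|V(t)\|^2\le c$ a.s., and $c>0$ is arbitrary.

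(iii) Take the rotation in \eqref{eq:rot} with $l=1/L$ and $\cK=\R$, and set
\[
\psi(t):=\int_0^t\operatorname{Im}\frac{\gamma}{\mu+\ii l}\,dr,\qquad\kappa:=\frac g{\mu^2+l^2},\qquad\sigma:=\sqrt{g\nu}\,\frac{\mu+\ii l}{|\mu+\ii l|}\,e^{-\ii\psi}.
\]
Then $\widetilde V:=e^{\ii\psi}V$ is the real Ornstein--Uhlenbeck process
\[
d\widetilde V=-\kappa\widetilde V\,dt+\sqrt{\kappa\nu}\,dW,\qquad\widetilde V(0)=0 .
\]
Fix $h>0$ and put $d:=\exp(-h\inf\kappa)<1$. The variables
\[
\xi_j:=\widetilde V((j+1)h)-\exp\Big(-\int_{jh}^{(j+1)h}\kappa\,dt\Big)\widetilde V(jh)
\]
are independent centered Gaussians with variances at least $(1-o(1))\,\nu(jh)(1-d^2)/2$. By the Gaussian tail estimate and the second Borel--Cantelli lemma,
\[
\limsup_{j\to+\infty}\frac{\xi_j^2}{\nu(jh)\log j}\ge1-d^2\quad\text{a.s.}
\]
Since $|\xi_j|\le|V((j+1)h)|+d\,|V(jh)|$, the upper limit in \eqref{eq:lol} is at least $(1-d^2)/(1+d)^2$. This tends to $1$ as $h\to+\infty$.
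\end{proof}

\begin{rmk}\label{rmk:minimax}
Let $\Phi$ be a continuously differentiable convex-concave function on a product of two separable Hilbert spaces, with a saddle point $x^*=(x_1^*,x_2^*)$. The operator $M=(\nabla_{x_1}\Phi,-\nabla_{x_2}\Phi)$ is maximally monotone, and $\|V(t)\|=\|\nabla\Phi(X(t))\|$. So Theorems \ref{thm:conv} and \ref{thm:rate} describe the gradient along $X=(X_1,X_2)$, with no Lipschitz assumption on $\nabla\Phi$. By convexity and concavity,
\[
0\le\Phi(X_1(t),x_2^*)-\Phi(x_1^*,X_2(t))\le\|V(t)\|\,\|X(t)-x^*\| .
\]
Under the hypotheses of Theorem \ref{thm:rate}(ii) the trajectory is bounded, and this gap is therefore $o(1/\sqrt t)$ almost surely, without averaging.
\end{rmk}

\appendix
\section{Appendix}

We collect here the auxiliary results used above. The first is the convergence theorem for nonnegative semimartingales.

\begin{thm}[{\cite[Theorem 1.3.9]{Mao}}]\label{thm:semimart}
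Let $A$ and $U$ be continuous adapted nondecreasing processes and $Q$ a continuous real local martingale, all starting at $0$, and let $\xi\ge0$ be a constant. Suppose that $\xi+A-U+Q$ is nonnegative and that $A$ is almost surely bounded. Then, almost surely, $U$ is bounded and $\xi+A(t)-U(t)+Q(t)$ has a finite limit as $t\to+\infty$.
\end{thm}

The orbits in Lemma \ref{lem:orbit} come from the semigroup generated by $-M$. We write $M^0(x)$ for the element of minimal norm of $M(x)$.

\begin{thm}[{\cite[Th\'eor\`eme 3.1]{Brezis}}]\label{thm:brezis}
Let $M$ be maximally monotone and $x\in\dom M$. There is a Lipschitz continuous function $y:\R_+\to\dom M$ with $y(0)=x$ and $\dot y(t)=-M^0(y(t))$ for almost all $t$. The function $t\mapsto\|M^0(y(t))\|$ is nonincreasing on $\R_+$.
\end{thm}

The next estimate is a standard dimension-free tail bound, cf.\ \cite{KS}. We include its short proof.

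\begin{lem}\label{lem:osc}
Let $0\le t_1<t_2$, and let $S>0$ satisfy $\int_{t_1}^{t_2}\sigma_\infty^2\le S$. Then, for all $r>0$,
\[
\Pb\Big(\max_{t\in[t_1,t_2]}\|N(t)-N(t_1)\|\ge r\Big)\le\sqrt2\,e^{-r^2/(4S)} .
\]
\end{lem}

\begin{proof}
Set $D(t):=N(t)-N(t_1)$ and $c(t):=2S+2\int_{t_1}^t\sigma_\infty^2\in[2S,4S]$. By It\^o's formula, the drift of $\Gamma:=c^{-1/2}\exp(\|D\|^2/c)$ equals
\[
\Gamma\left(\frac{\|\Sigma\|_\HS^2-\sigma_\infty^2}{c}+\frac{2\big(\|\Sigma^*D\|^2-\sigma_\infty^2\|D\|^2\big)}{c^2}\right)\le0 .
\]
So $\Gamma$ is a nonnegative supermartingale with $\Gamma(t_1)=(2S)^{-1/2}$. On the event in question it reaches $(4S)^{-1/2}e^{r^2/(4S)}$. The maximal inequality for supermartingales gives the claim.
\end{proof}

Finally, condition \eqref{N1} is inherited by the maximal averages.

\begin{lem}\label{lem:maximal}
Suppose that \eqref{N1} holds, and let $\bar s_k:=\max_{1\le j\le k}(s_j+\dots+s_k)/(k+1-j)$. Then $\sum_ke^{-\varepsilon/\bar s_k}<+\infty$ for all $\varepsilon>0$.
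\end{lem}

\begin{proof}
The function $\varphi(s):=e^{-\varepsilon/(2s)}$ is convex on $[0,\varepsilon/4]$. We extend it to $\R_+$ by its tangent at $\varepsilon/4$, which keeps it convex and strictly increasing. By \eqref{N1}, $s_k\to0$ and $\sum_k\varphi(s_k)^2<+\infty$. Jensen's inequality gives
\[
\varphi(\bar s_k)\le\max_{1\le j\le k}\frac{\varphi(s_j)+\dots+\varphi(s_k)}{k+1-j}.
\]
By the Hardy--Littlewood maximal theorem \cite{HL}, the maximal averages of a square-summable sequence are square-summable. Thus $\sum_k\varphi(\bar s_k)^2<+\infty$. In particular $\bar s_k\to0$, so $\varphi(\bar s_k)^2=e^{-\varepsilon/\bar s_k}$ for all large $k$.
\end{proof}

\end{document}
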